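# A Jacobi theorem for the optimal control of parabolic equations under control bounds and qualified final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control of a semilinear parabolic equation in which the control enters linearly, has a quadratic cost and is subject to pointwise bounds. The final state satisfies finitely many integral constraints and pointwise bounds, in any space dimension. In dimension at most three, these bounds may be replaced by any closed convex set. We assume Robinson's constraint qualification and a non-saturation condition. The latter is automatic when the control acts on the whole domain and zero lies uniformly between its bounds.

Without any second order hypothesis, we prove that every such local solution on $[0,T]$ satisfies the quadratic growth condition on each subinterval $[t_0,T]$ with $t_0>0$. For almost every initial state, with respect to any nondegenerate Gaussian measure, every such local solution satisfies it on $[0,T]$ itself. Both results follow from a characterization: at these solutions, quadratic growth is equivalent to Lipschitz stability with respect to the initial state, and to a second order lower bound on the local value function.

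**Keywords.** Optimal control, parabolic equations, pointwise final state constraints, Robinson constraint qualification, quadratic growth, conjugate time, observability.

**MSC.** 49K20, 49K40, 93B07.

## 1 Introduction

Quadratic growth of the cost at a local solution is the usual starting point for the stability and error analysis of nonconvex control problems (see [3]). For semilinear parabolic equations with control bounds and finitely many constraints on the final state, its relation with the second variation is well understood. Silva [17] proved a second order necessary condition on a cone of strictly critical directions under Robinson's qualification alone, and asked whether the whole critical cone can be reached. Wachsmuth [19] obtained no-gap conditions on that cone for abstract problems with finitely many nonlinear constraints. Strong solutions are treated in [1].

Two difficulties remain. The first concerns infinitely many constraints. For pointwise state constraints, sufficient conditions are given in [8, 9, 10], but necessary conditions can involve an additional curvature term [14]. This term has an abstract description [11], and we know of no formula for it when the contact set is arbitrary and the control bounds are active. The second difficulty is present even with finitely many constraints. A sufficient condition involves the unknown solution, so in practice it is assumed. One would like to know when quadratic growth actually holds.

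In this article we address the second question by a method that avoids the first. We take the model problem of [17, Section 6], whose Hamiltonian is quadratic in the control. We add pointwise bounds on the final state or, if $d\le3$, an arbitrary closed convex constraint. A local solution is called *regular* if it satisfies Robinson's condition and if, in every time interval, it stays away from the control bounds on some cylinder. The second requirement is automatic if the control region reaches the boundary and zero lies uniformly between the bounds. Nothing is assumed about the contact set or strict complementarity.

Our main result, Theorem 6.1, states that the restriction of a regular local solution to $[t_0,T]$ satisfies the quadratic growth condition for every $t_0>0$. Hence, along a regular extremal, local optimality and quadratic growth are equivalent for all initial times except at most one. Theorem 6.3 states that, for almost every initial state, all regular local solutions satisfy quadratic growth on the original interval. The cost and the constraints are not perturbed. Both theorems rest on Theorem 5.1, which characterizes quadratic growth at a regular local solution through the dependence on the initial state.

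The model for these results is Jacobi's theorem that a minimizing arc has no interior conjugate point (see [6]). For finite-dimensional Bolza problems, Cannarsa and Frankowska [5] showed that a proximal subgradient of the value function rules out conjugate points. Briani and Cardaliaguet [4] proved that minimizers of potential mean field games are stable on later time intervals, using unique continuation for a forward-backward system; see also [7]. We use both ideas. Generic validity of second order conditions in finite dimensions goes back to [18].

The arguments of [4, 5, 7] concern smooth final costs without final constraints, and they linearize the whole optimality system. Here the final condition is an inclusion for a measure, and no linearization is available. We construct a Jacobi field on $[0,T[$ as a limit of differences of perturbed extremals, and never identify its final condition. An observability inequality bounds its adjoint component, and an inequality of Gårding type shows that it is nonzero.

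Section 2 states the problem and collects some facts on parabolic equations. Section 3 contains the first order conditions and the expansions of the cost. Section 4 studies perturbed extremals. The main results are proved in Sections 5 and 6. In Section 7 we treat a one-sided constraint, for which all hypotheses can be read from the data.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, let $\omega\subseteq\Omega$ be open and nonempty, and let $T>0$. Set $Q=]0,T[\times\Omega$, $Q_\omega=]0,T[\times\omega$ and $\Sigma=]0,T[\times\partial\Omega$. Let $Y$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.

We write $\|\cdot\|_s$ for the $L^s$ norm of a function on its domain, $\langle\cdot,\cdot\rangle$ for the product of $L^2(\Omega)$ and for duality pairings, and $\|y\|_*:=\max_{t\in[0,T]}\|y(t)\|_2$. The Dirichlet heat semigroup is $e^{t\Delta}$. The space
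$$\mathcal V(\tau):=H^1(0,\tau;L^2(\Omega))\cap L^2(0,\tau;H^2(\Omega)\cap H_0^1(\Omega))$$
is compactly embedded in $C([0,\tau];L^2(\Omega))$. A subset of $Y$ is called *total* if its span is dense in $L^2(\Omega)$. The letter $K$ denotes constants that may change from line to line.

For $u\in L^\infty(Q_\omega)$ and $\xi\in Y$, the state $y=y[u,\xi]$ solves
$$\partial_ty-\Delta y+\varphi(t,x,y)=\mathbb 1_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=\xi. \tag{2.1}$$
The cost is
$$J(u,\xi):=\int_Q\ell(t,x,y)+\frac\nu2\int_{Q_\omega}u^2+\int_\Omega\Phi_0(x,y(T,x)),\qquad \nu>0.$$
Given $a\le b$ in $L^\infty(Q_\omega)$, let $\mathcal U:=\{u\,;\ a\le u\le b\text{ a.e.}\}$. For $\eta\in Y$ set
$$G(\eta):=\Big(\int_\Omega\Phi_1(x,\eta),\dots,\int_\Omega\Phi_n(x,\eta),\ \eta\Big)\in\mathbb R^n\times Y.$$
The following assumptions are in force throughout.

**(H1)** The functions $\varphi,\ell,\Phi_0,\dots,\Phi_n$ are measurable and $C^1$ in $y$. For each $R$, they and their $y$-derivatives are bounded and Lipschitz in $y$ on $\{|y|\le R\}$, uniformly in the other variables. Moreover, $y\varphi(t,x,y)\ge-K(1+y^2)$.

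**(H2)** $\mathcal K=Z\times C$, where $Z\subseteq\mathbb R^n$ and $C\subseteq Y$ are nonempty, closed and convex. Either $d\le3$, or
$$C=\{\eta\in Y\,;\ \psi_1\le\eta\le\psi_2\}, \tag{2.2}$$
where $\psi_1<\psi_2$ are continuous on $\overline\Omega$. The choices $\psi_1\equiv-\infty$ and $\psi_2\equiv+\infty$ are allowed.

We consider the problem
$$\inf J(u,\xi)\quad\text{subject to}\quad u\in\mathcal F(\xi):=\{u\in\mathcal U\,;\ G(y[u,\xi](T))\in\mathcal K\}. \tag{$P_\xi$}$$

**Definition 2.1.** A control $\bar u\in\mathcal F(\xi)$ satisfies the *quadratic growth condition* if there are $r,\alpha>0$ such that
$$J(u,\xi)\ge J(\bar u,\xi)+\alpha\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal F(\xi)\text{ with }\|u-\bar u\|_2\le r. \tag{2.3}$$
The growth is *global* if (2.3) holds with $r=\infty$. The control is a *local solution* if (2.3) holds with $\alpha=0$ and some $r>0$.

Since $\mathcal U$ is bounded in $L^\infty$, using $L^1$ neighborhoods gives the same notions.

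We use the following standard consequences of the maximum principle and of $L^s$ parabolic regularity [15]. The state is unique, continuous on $\overline Q$, and bounded for $(u,\xi)$ in bounded subsets of $L^\infty\times Y$. On such subsets,
$$\|y[u,\xi]-y[u',\xi']\|_*\le K(\|u-u'\|_2+\|\xi-\xi'\|_\infty),\qquad \|y[u,\xi]-y[u',\xi]\|_{\mathcal V(T)}\le K\|u-u'\|_2. \tag{2.4}$$
The map $u\mapsto y$ is $C^1$ from $L^\infty$ to $C(\overline Q)$. Its derivative in the direction $v$ is the solution $z_v$ of
$$\partial_tz-\Delta z+\varphi_y(t,x,y)z=\mathbb 1_\omega v,\qquad z|_\Sigma=0,\qquad z(0)=0,$$
and $\|z_v\|_\infty\le K\|v\|_s$ for $s>(d+2)/2$.

If $u_k\in\mathcal U$ converges weakly in $L^2$ to $u$ and $\xi_k\to\xi$ in $Y$, then the states converge uniformly. Thus feasibility passes to the limit, and
$$J(u,\xi)\le\liminf J(u_k,\xi_k),\qquad J(u_k,\xi_k)\to J(u,\xi)\ \Longrightarrow\ \|u_k-u\|_2\to0. \tag{2.5}$$

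A *cylinder* is a set $D=]t_1,t_2[\times B$, where $0<t_1<t_2<T$ and $B\subseteq\omega$ is an open ball. We recall the observability inequality of Fursikov and Imanuvilov [13], in the $L^1$ form proved by Fernández-Cara and Zuazua [12, Section 3].

**Proposition 2.2.** *For every cylinder $D$ and every $M>0$ there is $K$ such that, if $\|c\|_\infty\le M$, every solution of $-\partial_te-\Delta e+ce=0$ in $]t_1,t_2[\times\Omega$ with zero boundary values and $e(t_2)\in L^2(\Omega)$ satisfies*
$$\|e(t_1)\|_2\le K\int_D|e|.$$

By duality, the equation $\partial_t\zeta-\Delta\zeta+c\zeta=\mathbb 1_Dw$ can be driven to $\zeta(t_2)=0$ with $\|w\|_\infty\le K\|\zeta(t_1)\|_2$. The nonlinear version is also classical [12, 13]. We recall its proof because we need uniform constants.

**Lemma 2.3.** *Given a cylinder $D$ and $R>0$, there are $K,\delta>0$ with the following property. If $\|y[u,\xi]\|_\infty\le R$ and $h\in Y$ satisfies $\|h\|_\infty\le\delta$, then there is $w$, vanishing outside $D$, such that $\zeta:=y[u+w,\xi+h]-y[u,\xi]$ vanishes for $t\ge t_2$ and*
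$$\|w\|_\infty+\|\zeta\|_\infty\le K\|h\|_\infty.$$

*Proof.* Write $y=y[u,\xi]$. For $\zeta'$ in the unit ball of $C([0,t_2]\times\overline\Omega)$, the potential $c=\int_0^1\varphi_y(t,x,y+\theta\zeta')\,d\theta$ is bounded in terms of $R$. Associate with $\zeta'$ the set of solutions of
$$\partial_t\zeta-\Delta\zeta+c\zeta=\mathbb 1_Dw,\qquad\zeta|_\Sigma=0,\qquad\zeta(0)=h,\qquad\zeta(t_2)=0,$$
where $\|w\|_\infty\le K\|h\|_\infty$. For $K$ large this set is nonempty and convex, and its elements satisfy $\|\zeta\|_\infty\le K'\|h\|_\infty$. For small $h$, all these sets lie in one compact subset of the unit ball. The set-valued map has a closed graph, so Kakutani's theorem gives a fixed point. Uniqueness for (2.1) gives $\zeta=0$ after $t_2$. $\square$

The next lemma is a backward uniqueness result in the tradition of [16]. A similar property of forward-backward systems is used in [4].

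**Lemma 2.4.** *Let $z,\pi\in\mathcal V(\tau)$ satisfy $z(0)=\pi(0)=0$ and*
$$|\partial_tz-\Delta z|+|\partial_t\pi+\Delta\pi|\le K(|z|+|\pi|)\quad\text{a.e. in }]0,\tau[\times\Omega. \tag{2.6}$$
*Then $z=\pi=0$.*

*Proof.* Let $\phi(t)=k(t-\tau)^2$ with $k>0$. For $f\in H_0^1(0,\tau)$, $\beta\in\mathbb R$ and $F=e^\phi f$, integration by parts gives
$$\int e^{2\phi}|f'-\beta f|^2=\int\big(|F'|^2+(\phi'+\beta)^2F^2+\phi''F^2\big)\ge2k\int e^{2\phi}f^2.$$
Fix $\tau'<\tau$ and a smooth function $\theta(t)$ equal to $1$ on $[0,\tau']$ and to $0$ at $\tau$. Let $\lambda_j$ be the Dirichlet eigenvalues of $-\Delta$. Apply the inequality to the Fourier coefficients of $\theta z$ with $\beta=-\lambda_j$, and to those of $\theta\pi$ with $\beta=\lambda_j$. Summing and using (2.6), we find $K_1,K_2$, independent of $k$, such that
$$(2k-K_1)\int_0^{\tau'}e^{2\phi}\big(\|z(t)\|_2^2+\|\pi(t)\|_2^2\big)\,dt\le K_2e^{2\phi(\tau')}.$$
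Since $\phi\ge\phi(\tau')$ on $[0,\tau']$, letting $k\to\infty$ gives $z=\pi=0$ there. $\square$

## 3 First order conditions and expansions of the cost

For $u\in\mathcal F(\xi)$ with state $y$, set
$$A(u,\xi):=\{G(y(T))+G'(y(T))z_v(T)-\kappa\,;\ v\in\mathcal U-u,\ \kappa\in\mathcal K\}\subseteq\mathbb R^n\times Y.$$
This set is closed and convex, because $\{z_v(T)\,;\ v\in\mathcal U-u\}$ is compact and convex in $Y$. *Robinson's constraint qualification* is
$$0\in\operatorname{int}A(u,\xi). \tag{RCQ}$$

An *adjoint state along $y$* is a continuous function $p$ on $[0,T[\times\overline\Omega$ that belongs to $\mathcal V(\tau)$ for all $\tau<T$ and solves
$$-\partial_tp-\Delta p+\varphi_y(t,x,y)p=\ell_y(t,x,y),\qquad p|_\Sigma=0. \tag{3.1}$$
Each $m=(\lambda,\mu)\in\mathbb R^n\times Y^*$ defines one, by transposition, through the final condition
$$p(T)=\partial_y\Phi_0(\cdot,y(T))+\sum_{i=1}^n\lambda_i\,\partial_y\Phi_i(\cdot,y(T))+\mu. \tag{3.2}$$
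We have $p=p^0+p^+-p^-$, where $p^0$ is bounded and $p^\pm$ solve the homogeneous equation with final data $\mu^\pm$. By comparison,
$$K^{-1}P^\pm\le p^\pm\le KP^\pm,\qquad P^\pm(t):=e^{(T-t)\Delta}\mu^\pm. \tag{3.3}$$
In particular $p\in L^\infty(0,T;L^1(\Omega))$. For $\tau<T$, the norms of $p$ in $\mathcal V(\tau)$ and in a Hölder space on $[0,\tau]\times\overline\Omega$ are bounded in terms of $\tau$, $\|y\|_\infty$ and $\|m\|$.

Let $\Pi$ be the pointwise projection onto $[a,b]$. A control $u\in\mathcal F(\xi)$ is an *extremal* if, for some $m$ in the normal cone to $\mathcal K$ at $G(y(T))$, the solution of (3.1)–(3.2) satisfies
$$u=\Pi(-p/\nu)\quad\text{a.e. in }Q_\omega. \tag{3.4}$$
By the Lagrange multiplier theorem [20], applied in $L^\infty(Q_\omega)$, every local solution satisfying (RCQ) is an extremal.

**Definition 3.1.** A cylinder $D$ is *free* for $u$ if $a+\delta\le u\le b-\delta$ a.e. in $D$ for some $\delta>0$. An extremal or a local solution is *regular* if it satisfies (RCQ) and

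**(F)** for every nonempty open interval $I\subseteq\,]0,T[$, the set $I\times\omega$ contains a free cylinder.

**Lemma 3.2.**

(i) *If $\operatorname{ess\,sup}a<0<\operatorname{ess\,inf}b$ and $\overline\omega\cap\partial\Omega\ne\emptyset$, then every extremal satisfies* (F).

(ii) *If $u$ satisfies* (F), *then at most one adjoint state along its state satisfies* (3.4).

(iii) *Two extremals of $(P_\xi)$ whose adjoint states agree at $t=0$ are equal.*

*Proof.* (i) Take $t\in I$ and $x\in\overline\omega\cap\partial\Omega$. The function $p$ is continuous and vanishes at $(t,x)$. By (3.4), every cylinder contained in a small neighborhood of this point is free.

(ii) The difference of two such adjoint states solves the homogeneous equation and vanishes on each free cylinder $]t_1,t_2[\times B$. By Proposition 2.2 it vanishes at $t_1$, hence on $[0,t_1]$. By (F), $t_1$ can be taken arbitrarily close to $T$.

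(iii) By (3.4), $|u-u'|\le|p-p'|/\nu$. Hence $(y-y',p-p')$ satisfies the hypotheses of Lemma 2.4 for each $\tau<T$. $\square$

For $\tau<T$, let $J_\tau$ be the integral of the running cost over $]0,\tau[$. Consider two controls $u,u'$, with states $y,y'$ and initial states $\xi,\xi'$. Put $\zeta=y'-y$ and let $p$ be an adjoint state along $y$. Then
$$\partial_t\zeta-\Delta\zeta+\varphi_y(t,x,y)\zeta=\mathbb 1_\omega(u'-u)+O(\zeta^2). \tag{3.5}$$
Multiplying by $p$ and integrating by parts gives
$$\begin{aligned}J_\tau(u',\xi')-J_\tau(u,\xi)={}&\langle p(0),\zeta(0)\rangle-\langle p(\tau),\zeta(\tau)\rangle+\int_0^\tau\!\!\int_\omega(\nu u+p)(u'-u)\\&+O(\|\zeta\|_\infty^2+\|u'-u\|_\infty^2).\end{aligned} \tag{3.6}$$
The constant in the remainder depends only on bounds for $y$, $y'$ and $p$ on $[0,\tau]$.

Near $T$ the adjoint state may be unbounded, and the remainder needs more care.

**Proposition 3.3.** *Let $\bar u$ be an extremal of $(P_\xi)$ with state $\bar y$. There are $r,K>0$ such that, for all $u\in\mathcal F(\xi)$ with $\|u-\bar u\|_2\le r$,*
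$$J(u,\xi)-J(\bar u,\xi)\ge\frac\nu4\|u-\bar u\|_2^2-K\|y[u,\xi]-\bar y\|_*^2. \tag{3.7}$$

*Proof.* Let $m$ and $\bar p$ be a multiplier and its adjoint state. Put $y=y[u,\xi]$, $v=u-\bar u$, $\zeta=y-\bar y$, $q=\nu\bar u+\bar p$ and $P=P^++P^-$. By (3.4), $qv=|q||v|$. By feasibility, $\langle m,G(y(T))-G(\bar y(T))\rangle\le0$. Add this term to the difference of the costs and use (3.5) and the transposition formula for $\bar p$. Since $|\bar p|\le K(1+P)$, we get
$$J(u,\xi)-J(\bar u,\xi)\ge\int_{Q_\omega}|q||v|+\frac\nu2\|v\|_2^2-K\|\zeta\|_*^2-K\int_QP\zeta^2.$$
For $0<\varepsilon<T$, the function $P$ is bounded on $[0,T-\varepsilon]\times\Omega$. It is therefore enough to prove
$$\int_{T-\varepsilon}^T\!\int_\Omega P\zeta^2\le K\sqrt\varepsilon\,\|v\|_2^2+o(1)\int_{Q_\omega}|q||v|, \tag{3.8}$$
where $K$ is independent of $\varepsilon$ and $o(1)\to0$ as $\|v\|_2\to0$. Indeed, one then chooses first $\varepsilon$ and next $r$ small.

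*Case $d\le3$.* The norms $\|P(t)\|_1$ are bounded, and Agmon's inequality gives $\|\zeta(t)\|_\infty^2\le K\|\zeta(t)\|_{H^1}\|\zeta(t)\|_{H^2}$. By (2.4), the norms of $\zeta$ in $L^\infty(0,T;H^1)$ and $L^2(0,T;H^2)$ are at most $K\|v\|_2$. The Cauchy–Schwarz inequality in time gives (3.8).

*Case* (2.2). The measures $\mu^+$ and $\mu^-$ are concentrated on $\{\bar y(T)=\psi_2\}$ and $\{\bar y(T)=\psi_1\}$, which are disjoint compact subsets of $\overline\Omega$. The Gaussian bound for the heat kernel shows that $\min(P^+,P^-)$ is bounded. By (3.3), $P\le K(1+|\bar p|)$. Hence there is $L$ such that $P\le K|q|$ on $Q_\omega\cap\{P>L\}$.

Extend $v$ by zero and set
$$f_1=|v|\mathbb 1_{\{P>L\}},\qquad f_2=|v|\mathbb 1_{\{P\le L\}},\qquad\zeta_i(t)=\int_0^te^{(t-s)\Delta}f_i(s)\,ds.$$
Since $\zeta$ solves a linear equation with a bounded potential and source $v$, comparison gives $|\zeta|\le K(\zeta_1+\zeta_2)$. Using $e^{(t-s)\Delta}P(t)=P(s)$, we obtain
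$$\langle P(t),\zeta_1(t)^2\rangle\le\|\zeta_1\|_\infty\int_QPf_1\le K\|\zeta_1\|_\infty\int_{Q_\omega}|q||v|.$$
Here $\|\zeta_1\|_\infty=o(1)$, because $v$ is bounded and so tends to zero in every $L^s$ with $s<\infty$. The heat kernel has mass at most one, so $\zeta_2(t)^2\le T\int_0^te^{(t-s)\Delta}(f_2(s)^2)\,ds$. Therefore
$$\langle P(t),\zeta_2(t)^2\rangle\le T\int_QPf_2^2\le TL\|v\|_2^2.$$
Integrating both estimates over $]T-\varepsilon,T[$ gives (3.8). $\square$

## 4 Perturbations of a regular extremal

In this section $\bar u$ is a regular extremal of $(P_{\bar\xi})$, with state $\bar y$ and adjoint state $\bar p$. We show that, away from the final time, the adjoint states of nearby solutions obey a Lipschitz estimate. No such estimate is needed for the multipliers.

**Proposition 4.1.** *Let $\xi_k\to\bar\xi$ in $Y$, and let $u_k$ be a local minimizer of $J(\cdot,\xi_k)+g_k$ on $\mathcal F(\xi_k)$, where $g_k$ is $C^1$ on $L^2(Q_\omega)$. Suppose that*
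$$\rho_k:=\|u_k-\bar u\|_2\to0,\qquad\nabla g_k(u_k)=\gamma_k(u_k-\bar u),\qquad\gamma_k\in\mathbb R,\quad\gamma_k\to0.$$
*Then, for large $k$, there are adjoint states $p_k$ along $y_k=y[u_k,\xi_k]$ with the following properties.*

(i) $|u_k-\bar u|\le\frac2\nu|p_k-\bar p|$ *a.e. in $Q_\omega$.*

(ii) *For each $\tau<T$ there is $K_\tau$ such that, for large $k$,*
$$\|p_k-\bar p\|_{\mathcal V(\tau)}\le K_\tau(\rho_k+\|\xi_k-\bar\xi\|_\infty).$$

(iii) *There are $K,\delta>0$ such that, for large $k$ and all $h\in Y$ with $\|h\|_\infty\le\delta$, some $u\in\mathcal F(\xi_k+h)$ satisfies $\|u-u_k\|_\infty\le K\|h\|_\infty$ and*
$$J(u,\xi_k+h)\le J(u_k,\xi_k)+\langle p_k(0),h\rangle+K\|h\|_\infty\big(\|h\|_\infty+|\gamma_k|\rho_k\big). \tag{4.1}$$

*Proof. First step: bounded multipliers.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^n\times Y$, and choose $\delta_0>0$ with $2\delta_0\mathbb B\subseteq A(\bar u,\bar\xi)$. We have $y_k\to\bar y$ uniformly and $u_k\to\bar u$ in every $L^s$ with $s<\infty$. Hence the linearized final state at $u_k$ in the direction $u-u_k$ converges in $Y$ to the one at $\bar u$ in the direction $u-\bar u$, uniformly for $u\in\mathcal U$.

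It follows that $2\delta_0\mathbb B\subseteq A(u_k,\xi_k)+\delta_0\mathbb B$ for large $k$. Since $A(u_k,\xi_k)$ is closed and convex, comparing support functions gives $\delta_0\mathbb B\subseteq A(u_k,\xi_k)$. Thus (RCQ) holds at $u_k$, and there is a multiplier $m_k$ whose adjoint state $p_k$ satisfies
$$u_k=\Pi\Big(-\frac{p_k+\gamma_k(u_k-\bar u)}{\nu}\Big). \tag{4.2}$$
If $x\in A(u_k,\xi_k)$ is generated by $v\in\mathcal U-u_k$, the optimality conditions give
$$\langle m_k,x\rangle\ge-\big(D_uJ(u_k,\xi_k)+Dg_k(u_k)\big)v\ge-K.$$
Therefore $\|m_k\|\le K/\delta_0$.

*Second step: convergence.* Subtracting (3.4) from (4.2) gives (i) as soon as $|\gamma_k|\le\nu/2$. Since the multipliers are bounded, every subsequence of $(p_k)$ has a further subsequence that converges uniformly on each $[0,\tau]\times\overline\Omega$, $\tau<T$. Its limit is an adjoint state along $\bar y$ and satisfies (3.4) with $\bar u$. By Lemma 3.2(ii), the limit is $\bar p$.

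Thus $p_k\to\bar p$ and, by (i), $u_k\to\bar u$, uniformly for $t\le\tau$. If $D$ is a free cylinder for $\bar u$, then for large $k$ it is free for $u_k$ with a margin independent of $k$. Consequently
$$\nu u_k+p_k=-\gamma_k(u_k-\bar u),\qquad p_k-\bar p=-(\nu+\gamma_k)(u_k-\bar u)\qquad\text{in }D. \tag{4.3}$$

*Third step: proof of* (ii). By (F), choose a free cylinder $D=]t_1,t_2[\times B$ with $t_1>\tau$. The function $e_k=p_k-\bar p$ solves
$$-\partial_te_k-\Delta e_k+\varphi_y(t,x,y_k)e_k=f_k, \tag{4.4}$$
where
$$f_k=\ell_y(t,x,y_k)-\ell_y(t,x,\bar y)-\bar p\,\big(\varphi_y(t,x,y_k)-\varphi_y(t,x,\bar y)\big).$$
For $t\le t_2$ we have $|f_k|\le K|y_k-\bar y|$. Subtract from $e_k$ the solution of (4.4) that vanishes at $t_2$, and apply Proposition 2.2 to the difference. With (4.3) and (2.4), this gives
$$\|e_k(t_1)\|_2\le K\big(\|e_k\|_{L^2(D)}+\|y_k-\bar y\|_*\big)\le K(\rho_k+\|\xi_k-\bar\xi\|_\infty).$$
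The smoothing estimate for (4.4), solved backward from $t_1$, yields (ii).

*Fourth step: proof of* (iii). Fix a free cylinder $D$ and let $w$ be given by Lemma 2.3 for $(u_k,\xi_k)$ and $h$. For small $h$, the control $u=u_k+w$ belongs to $\mathcal U$. Its state from $\xi_k+h$ equals $y_k$ after $t_2$, so $u\in\mathcal F(\xi_k+h)$. Formula (3.6) with $\tau=t_2$, together with the first identity in (4.3), gives (4.1). $\square$

## 5 Necessary and sufficient conditions for quadratic growth

Let $\bar u$ be a regular local solution of $(P_{\bar\xi})$, with state $\bar y$ and adjoint state $\bar p$, and write $\bar J=J(\bar u,\bar\xi)$. For $r>0$, the *local value function* is
$$V_r(\xi):=\inf\{J(u,\xi)\,;\ u\in\mathcal F(\xi),\ \|u-\bar u\|_2\le r\}.$$
By (2.5), the infimum is attained when it is finite. Proposition 4.1, applied to the constant sequence $u_k=\bar u$, shows that for all small $h\in Y$,
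$$V_r(\bar\xi+h)\le\bar J+\langle\bar p(0),h\rangle+K\|h\|_\infty^2. \tag{5.1}$$
The opposite inequality characterizes quadratic growth, even in a weak directional form.

**Theorem 5.1.** *Assume* (H1)–(H2), *and let $\bar u$ be a regular local solution of $(P_{\bar\xi})$. The following assertions are equivalent.*

(i) *$\bar u$ satisfies the quadratic growth condition.*

(ii) *There are $r,K>0$ such that, for all small $h\in Y$, every minimizer $u$ in the definition of $V_r(\bar\xi+h)$ satisfies $\|u-\bar u\|_2\le K\|h\|_\infty$.*

(iii) *There are $r,K>0$ such that, for all small $h\in Y$,*
$$|V_r(\bar\xi+h)-\bar J-\langle\bar p(0),h\rangle|\le K\|h\|_\infty^2.$$

(iv) *There are $r>0$ and a total set $\mathcal D\subseteq Y$ with the following property. For each $h\in\mathcal D$ there are a constant $K_h$ and elements $h_s\in Y$, with $h_s\to h$ as $s\to0$, such that*
$$V_r(\bar\xi+sh_s)\ge\bar J+s\langle\bar p(0),h_s\rangle-K_hs^2\quad\text{for all small }s\in\mathbb R\setminus\{0\}. \tag{5.2}$$

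*Proof.* (i)$\Rightarrow$(ii). Let $r,\alpha$ be as in (2.3). Take $h_k\to0$ and minimizers $u_k$ for $V_r(\bar\xi+h_k)$. It suffices to show that $\rho_k:=\|u_k-\bar u\|_2=O(\|h_k\|_\infty)$ for every such choice.

By (5.1) and (2.5), each weak cluster point of $(u_k)$ belongs to $\mathcal F(\bar\xi)$ and has cost at most $\bar J$. It lies in the ball of radius $r$, so it equals $\bar u$. Then (2.5) gives $\rho_k\to0$. For large $k$ the ball constraint is inactive, and Proposition 4.1 applies with $g_k=0$. Its assertions (ii) and (iii), the latter with $h=-h_k$, provide $\tilde u_k\in\mathcal F(\bar\xi)$ such that $\|\tilde u_k-u_k\|_\infty\le K\|h_k\|_\infty$ and
$$J(\tilde u_k,\bar\xi)\le V_r(\bar\xi+h_k)-\langle\bar p(0),h_k\rangle+K\|h_k\|_\infty(\rho_k+\|h_k\|_\infty). \tag{5.3}$$
By (2.3) and (5.1),
$$\alpha\|\tilde u_k-\bar u\|_2^2\le K\|h_k\|_\infty(\rho_k+\|h_k\|_\infty).$$
Since $\rho_k\le\|\tilde u_k-\bar u\|_2+K\|h_k\|_\infty$, the claim follows.

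(ii)$\Rightarrow$(iii). Taking $h=0$ in (ii) gives $V_r(\bar\xi)=\bar J$. For $h_k\to0$, the minimizers satisfy $\rho_k\le K\|h_k\|_\infty$, so (5.3) holds as above. For large $k$ its left-hand side is at least $\bar J$. This proves the lower bound, and (5.1) is the upper bound.

(iii)$\Rightarrow$(iv). Take $\mathcal D=Y$ and $h_s=h$.

(iv)$\Rightarrow$(i). Decreasing $r$ preserves (5.2), so we may assume that $V_r(\bar\xi)=\bar J$. Suppose that (i) fails. Then there are $\tilde u_k\in\mathcal F(\bar\xi)$ with
$$0<r_k:=\|\tilde u_k-\bar u\|_2\to0,\qquad J(\tilde u_k,\bar\xi)\le\bar J+r_k^2/k^2.$$

*First step: we replace $\tilde u_k$ by perturbed extremals.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $]1/4,4[$ and $\chi(1)=1$. Set
$$g_k(u):=-\frac{r_k^2}{k}\,\chi\Big(\frac{\|u-\bar u\|_2^2}{r_k^2}\Big).$$
The Hessian of $g_k$ has norm $O(1/k)$, uniformly in $u$. Hence $\frac\nu2\|\cdot\|_2^2+g_k$ is convex for large $k$, and $J(\cdot,\bar\xi)+g_k$ has a minimizer $u_k$ on $\mathcal F(\bar\xi)\cap\{\|u-\bar u\|_2\le r\}$.

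Comparison with $\tilde u_k$ shows that the minimum is less than $\bar J$. Since $J(u_k,\bar\xi)\ge\bar J$, we have $g_k(u_k)<0$. With $\rho_k=\|u_k-\bar u\|_2$, this gives
$$r_k/2<\rho_k<2r_k,\qquad0\le J(u_k,\bar\xi)-\bar J\le4\rho_k^2/k. \tag{5.4}$$
Moreover, $\nabla g_k(u_k)=\gamma_k(u_k-\bar u)$ with $\gamma_k=O(1/k)$. The ball constraint is inactive for large $k$, so Proposition 4.1 applies with $\xi_k=\bar\xi$.

*Second step: we construct a nonzero Jacobi field.* Put
$$z_k:=\frac{y_k-\bar y}{\rho_k},\qquad\pi_k:=\frac{p_k-\bar p}{\rho_k}.$$
By (2.4), $(z_k)$ is bounded in $\mathcal V(T)$. By Proposition 4.1(ii), $(\pi_k)$ is bounded in $\mathcal V(\tau)$ for each $\tau<T$. Along a subsequence they converge weakly in these spaces to some $z$ and $\pi$. The convergence is strong in $C([0,T];L^2(\Omega))$ and $C([0,\tau];L^2(\Omega))$, respectively.

The state equation, Proposition 4.1(i) and (4.4) show that $(z_k,\pi_k)$ satisfies (2.6) on $]0,\tau[$, with a constant independent of $k$. Its right-hand side converges strongly in $L^2$, so $(z,\pi)$ also satisfies (2.6) for each $\tau<T$. Clearly $z(0)=0$. Finally, (3.7) and (5.4) give
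$$\frac\nu4\le\frac4k+K\|z_k\|_*^2.$$
Hence $z\ne0$.

*Third step: we show that $\pi(0)=0$.* Fix $h\in\mathcal D$ and $\theta\in\mathbb R\setminus\{0\}$, and let $s=\theta\rho_k$. Apply Proposition 4.1(iii) with the increment $sh_s$. For large $k$, the resulting control is within distance $r$ of $\bar u$. Combining (4.1) and (5.2), we obtain
$$\bar J+s\langle\bar p(0),h_s\rangle-K_hs^2\le J(u_k,\bar\xi)+s\langle p_k(0),h_s\rangle+K|s|\big(|s|+|\gamma_k|\rho_k\big),$$
where $K$ depends on $h$ but not on $\theta$ or $k$. Divide by $\rho_k^2$, use (5.4) and let $k\to\infty$. The result is
$$0\le\theta\langle\pi(0),h\rangle+(K+K_h)\theta^2\quad\text{for all }\theta\ne0.$$
Thus $\langle\pi(0),h\rangle=0$. Since $\mathcal D$ is total, $\pi(0)=0$.

Lemma 2.4 now gives $z=0$ on $[0,\tau]$ for every $\tau<T$. This contradicts the second step. $\square$

## 6 From local optimality to quadratic growth

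We now verify assertion (iv) of Theorem 5.1 in two situations.

### 6.1 The Jacobi theorem

Let $\bar u\in\mathcal F(\bar\xi)$ have state $\bar y$. For $t_0\in[0,T[$, let $(P^{t_0})$ be the problem posed on $[t_0,T]$ with initial state $\bar y(t_0)$ and all other data unchanged. Let $\bar u^{t_0}$ be the restriction of $\bar u$ to $]t_0,T[\times\omega$.

**Theorem 6.1.** *Assume* (H1)–(H2), *and let $\bar u$ be a regular extremal of $(P_{\bar\xi})$.*

(i) *If $\bar u$ is a local solution, then for every $t_0\in\,]0,T[$ the control $\bar u^{t_0}$ is a regular local solution of $(P^{t_0})$ and satisfies the quadratic growth condition. In particular, it has the stability property of Theorem* 5.1(ii).

(ii) *There is a time $t_c\in[0,T[$ such that $\bar u^{t_0}$ satisfies the quadratic growth condition for $t_c<t_0<T$, and is not a local solution for $0\le t_0<t_c$.*

(iii) *If $\bar u$ is a global solution and all global solutions of $(P_{\bar\xi})$ satisfy* (RCQ), *then for every $t_0\in\,]0,T[$ the growth in* (i) *is global. In particular, $(P^{t_0})$ has exactly one global solution.*

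*Proof. First step: $\bar u^{t_0}$ is a regular extremal.* The multiplier, the adjoint state $\bar p$ and property (F) are inherited from $\bar u$. It remains to check (RCQ).

Choose a free cylinder $D\subset\,]t_0,T[\times\omega$. Let $v\in\mathcal U-\bar u$ and $v'=v\mathbb 1_{\{t>t_0\}}$. By linear null controllability there is $w$, vanishing outside $D$, such that $z_{v-v'+w}(T)=0$ and $\|w\|_\infty\le K$, with $K$ independent of $v$. Thus $z_v(T)=z_{v'-w}(T)$. For some $\theta\in\,]0,1/2]$ independent of $v$,
$$\bar u+\theta(v'-w)=\tfrac12(\bar u+2\theta v')+\tfrac12(\bar u-2\theta w)\in\mathcal U.$$
Since $\mathcal K$ is convex and contains $G(\bar y(T))$, the set in (RCQ) for $(P^{t_0})$ contains $\theta A(\bar u,\bar\xi)$.

*Second step: proof of* (i). Suppose that $\bar u$ is optimal in the ball of radius $2r$. By concatenation, $\bar u^{t_0}$ is a local solution of $(P^{t_0})$. Denote its cost by $\bar J^{t_0}$ and its local value function by $V_r^{t_0}$.

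Choose a free cylinder $D_0\subset\,]0,t_0[\times\omega$, and let $v\in L^\infty(Q_\omega)$ vanish outside $D_0$. For small $s\ne0$ we have $\bar u+sv\in\mathcal U$, and
$$h_s:=\frac{y[\bar u+sv,\bar\xi](t_0)-\bar y(t_0)}{s}\longrightarrow z_v(t_0)\quad\text{in }Y.$$
We may follow $\bar u+sv$ until $t_0$ and continue with any control admitted in $V_r^{t_0}(\bar y(t_0)+sh_s)$. Local optimality of $\bar u$ gives
$$J_{t_0}(\bar u,\bar\xi)+\bar J^{t_0}\le J_{t_0}(\bar u+sv,\bar\xi)+V_r^{t_0}(\bar y(t_0)+sh_s).$$
Since $\nu\bar u+\bar p=0$ in $D_0$, formula (3.6) yields
$$V_r^{t_0}(\bar y(t_0)+sh_s)\ge\bar J^{t_0}+s\langle\bar p(t_0),h_s\rangle-Ks^2.$$
This is (5.2) for the direction $z_v(t_0)$.

These directions form a total set. Indeed, let $\eta\in L^2(\Omega)$ be orthogonal to all of them, and let $e$ solve the homogeneous adjoint equation on $]0,t_0[$ with $e(t_0)=\eta$. By duality, $e=0$ in $D_0$, so Proposition 2.2 implies $e(0)=0$. Lemma 2.4, applied to $(0,e)$, gives $e=0$ on $[0,t_0[$, and hence $\eta=0$. Theorem 5.1, applied on $[t_0,T]$, proves (i).

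*Third step: proof of* (ii). If $u\in\mathcal U$ equals $\bar u$ before $t_0$, then
$$\|y[u,\bar\xi]-\bar y\|_*^2\le K(T-t_0)\|u-\bar u\|_2^2.$$
By (3.7), $\bar u^{t_0}$ is a local solution when $t_0$ is close to $T$. Let $t_c$ be the infimum of the times $t\in[0,T[$ for which $\bar u^t$ is a local solution. If $t_0>t_c$, there is such a time $t<t_0$. By the first step, we can apply (i) to $(P^t)$.

*Fourth step: proof of* (iii). By concatenation, $\bar u^{t_0}$ is a global solution of $(P^{t_0})$. Take any other global solution of $(P^{t_0})$ and extend it by $\bar u$ before $t_0$. This gives a global solution $\hat u$ of $(P_{\bar\xi})$, which is an extremal with some adjoint state $\hat p$. On $]0,t_0[$ the difference $\hat p-\bar p$ solves the homogeneous adjoint equation, and it vanishes in $D_0$. Hence $\hat p(0)=\bar p(0)$, and $\hat u=\bar u$ by Lemma 3.2(iii).

By (2.5), every minimizing sequence of $(P^{t_0})$ therefore converges to $\bar u^{t_0}$ in $L^2$. Outside the ball in which (2.3) holds, the cost exceeds its minimum by a positive constant. Since $\mathcal U$ is bounded, the growth is global. $\square$

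**Remark 6.2.** The restriction $t_0>0$ cannot be removed. Take $\omega=\Omega$, $\varphi=\ell=0$, $\nu=1$, $a=-1$, $b=1$, $\bar\xi=0$ and no final constraint. Let $(\lambda_1,e_1)$ be the first Dirichlet eigenpair, and set
$$\Phi_0(x,y)=-\frac{\lambda_1}{1-e^{-2\lambda_1T}}\,y^2.$$
Expansion in eigenfunctions gives $J\ge0$, with equality at $u=se^{-\lambda_1(T-t)}e_1$ for all small $s$. Thus $\bar u=0$ is a regular global solution without quadratic growth.

### 6.2 Almost every initial state

Initial states such as the one in Remark 6.2 are exceptional. Call a Borel probability measure $\mathbb P$ on $Y$ *admissible* if there is a total sequence $(h_j)\subset Y$ such that translation by $sh_j$ preserves $\mathbb P$-null sets for all $s\in\mathbb R$ and all $j$. By the Cameron–Martin theorem [2], every Gaussian measure with support $Y$ is admissible.

**Theorem 6.3.** *Assume* (H1)–(H2), *and let $\mathbb P$ be admissible. There is a Borel set $N\subset Y$ with $\mathbb P(N)=0$ such that, for every $\xi\notin N$:*

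(i) *every regular local solution of $(P_\xi)$ satisfies the quadratic growth condition, and hence all assertions of Theorem* 5.1;

(ii) *at most one global solution of $(P_\xi)$ is regular. If $\mathcal F(\xi)\ne\emptyset$ and all global solutions are regular, then there is exactly one, and it satisfies global quadratic growth.*

*Proof. First step: definition of $N$.* Consider the countable family of closed balls $\mathcal B\subset L^2(Q_\omega)$ with rational radii and centers in a fixed countable dense set. For each of them let
$$W(\xi):=\inf\{J(u,\xi)\,;\ u\in\mathcal F(\xi)\cap\mathcal B\}\in\mathbb R\cup\{+\infty\}.$$
By (2.5), $W$ is lower semicontinuous.

Fix $\mathcal B$, a direction $h=h_j$ and an integer $l\ge1$. Let $E$ be the set of $\xi$ such that $W(\xi)<\infty$ and, for some $c\in\mathbb R$,
$$W(\xi+sh)\le W(\xi)+cs+ls^2\quad\text{for }|s|\le1/l. \tag{6.1}$$
By lower semicontinuity, it suffices to test rational $s$. If some $c$ works, then so does
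$$c(\xi):=\sup_{s\in\mathbb Q\cap]0,1/l]}\frac{W(\xi+sh)-W(\xi)-ls^2}{s}.$$
Hence $E$ is a Borel set and $c(\cdot)$ is a Borel function on it.

Let $E'$ consist of the points $\xi\in E$ for which there is no integer $L$ such that
$$S_L(\xi):=\{s\,;\ W(\xi+sh)\ge W(\xi)+c(\xi)s-Ls^2\} \tag{6.2}$$
has Lebesgue density one at $0$. The measure of $S_L(\xi)\cap\,]-\varepsilon,\varepsilon[$ is Borel in $\xi$ and continuous in $\varepsilon$, so $E'$ is Borel. Let $N$ be the union of the sets $E'$ over all $\mathcal B$, $j$ and $l$.

*Second step: $\mathbb P(N)=0$.* Identify a line parallel to $h$ with $\mathbb R$. Let $I$ be an open interval of length $1/l$ on this line that meets $E$, and set
$$f(t):=\inf_{s\in E\cap I}\big\{W(s)+c(s)(t-s)+l(t-s)^2\big\},\qquad t\in I.$$
By (6.1), $W\le f<\infty$ on $I$, with $W=f$ on $E\cap I$. The function $f(t)-lt^2$ is finite and concave. Hence $f$ has a second order Taylor expansion almost everywhere.

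Almost every $s\in E\cap I$ is both a density point of $E$ and a point with such an expansion. There $f'(s)=c(s)$, because the parabola indexed by $s$ touches $f$ from above. Since $W=f$ on $E\cap I$, we conclude that $s\notin E'$.

Thus $E'$ meets each line parallel to $h$ in a null set. By Fubini's theorem, $\int_{\mathbb R}\mathbb P(E'-sh)\,ds=0$. Some translate of $E'$ along $h$ is therefore $\mathbb P$-null, and so is $E'$.

*Third step: proof of* (i). Let $\xi\notin N$, and let $\bar u$ be a regular local solution with adjoint state $\bar p$. Choose $\mathcal B$ so that $\bar u$ is an interior point of $\mathcal B$ and minimizes $J(\cdot,\xi)$ on $\mathcal F(\xi)\cap\mathcal B$. Then $W(\xi)=J(\bar u,\xi)$, and $W\le V_r$ for some $r>0$.

Fix $j$. By (5.1), inequality (6.1) holds for $h=h_j$, $c=\langle\bar p(0),h_j\rangle$ and some $l$. Since $\xi\notin N$, one of the sets (6.2) has density one at $0$. Comparing the upper and lower bounds for small $s$ of both signs gives
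$$c(\xi)=\langle\bar p(0),h_j\rangle. \tag{6.3}$$
For small $s\ne0$, choose $s'\in S_L(\xi)$ in such a way that $s'/s\to1$, and put $h_s=(s'/s)h_j$. Since $V_r\ge W$, inequality (5.2) holds. Theorem 5.1 applies with $\mathcal D=\{h_j\,;\ j\ge1\}$.

*Fourth step: proof of* (ii). Take a ball $\mathcal B$ containing $\mathcal U$ in its interior. Given two regular global solutions, the third step applies to both with the same $W$ and, for each $j$, the same $l$. By (6.3) their adjoint states agree at $t=0$, so the solutions coincide by Lemma 3.2(iii). Existence follows from (2.5). Global growth follows from uniqueness and (i), as at the end of the proof of Theorem 6.1. $\square$

## 7 The case of a one-sided pointwise constraint

We end with a problem for which regularity follows from the data. Let $d\ge1$ be arbitrary, $\omega=\Omega$ and $\operatorname{ess\,sup}a<0<\operatorname{ess\,inf}b$. Let the only final constraint be
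$$y(T,x)\le\psi(x)\quad\text{for all }x\in\overline\Omega,$$
where $\psi$ is continuous. By the comparison principle, $(P_\xi)$ is feasible if and only if $y[a,\xi](T)\le\psi$. Consider the open set of strictly feasible initial states,
$$\Xi:=\{\xi\in Y\,;\ y[a,\xi](T)<\psi\text{ on }\overline\Omega\}.$$

**Corollary 7.1.** *In this setting, assume* (H1).

(i) *For every $\xi\in\Xi$ and $t_0\in\,]0,T[$, the restriction of any local solution of $(P_\xi)$ satisfies the quadratic growth condition for $(P^{t_0})$. For a global solution, the growth is global.*

(ii) *Let $\mathbb P$ be admissible. For $\mathbb P$-almost every $\xi\in\Xi$, every local solution of $(P_\xi)$ satisfies the quadratic growth condition. Moreover, there is a unique global solution $\bar u$, and for some $\alpha>0$,*
$$J(u,\xi)\ge J(\bar u,\xi)+\alpha\|u-\bar u\|_2^2\quad\text{for all }u\in\mathcal F(\xi).$$

*Proof.* Let $\xi\in\Xi$, and let $u\in\mathcal F(\xi)$ have state $y$. The definition of $\Xi$ implies $\psi>0$ on $\partial\Omega$. If $u=a$, then $y(T)<\psi$ on $\overline\Omega$. Otherwise, the strong maximum principle gives $z_{a-u}(T)<0$ in $\Omega$. In both cases $y(T)+z_{a-u}(T)<\psi$ on $\overline\Omega$, so (RCQ) holds at $u$. By Lemma 3.2(i), every local solution is regular. Theorems 6.1 and 6.3 give the result. $\square$

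**Remark 7.2.** Our results establish quadratic growth without giving a formula for the curvature of the feasible set. They do not assert that the Hessian of the Lagrangian alone is coercive on the critical cone. A prescribed final state $y(T)=y_T$ is not covered, since it never satisfies (RCQ).
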